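# How many local gradient steps? Tight worst-case bounds for reaching a Nash equilibrium in weighted potential games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the distributed asynchronous gradient descent (DAGD) of Varma et al., in which $N$ players take turns and each applies $M$ projected gradient steps before communicating. We consider round-robin updates with step size $1/L$, bounded convex action sets, and costs that are convex in the player's own action with $L$-Lipschitz partial gradients. We bound the worst-case number of updates needed to reach a normalized $\epsilon$-Nash equilibrium, for small $\epsilon$ and up to factors depending only on $N$. In weighted potential games with arbitrary weights and $N\ge4$, this number is $\epsilon^{-2^{N-1}}/M$ if $M\le 1/(32\epsilon)$, and $(M/\epsilon)^{2^{N-3}}/M$ if $M\ge1/\epsilon$. Both orders are attained with planar actions and a strongly convex potential. Hence $M=\lceil1/\epsilon\rceil$ is order-optimal for communication and computation at once, and it needs only the square root of the number of gradient steps needed by $M=1$. In exact potential games with $N\ge3$ and unrestricted dimension, the worst case is $M/\epsilon^2$, so local steps make the guarantee worse.**

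## I. Introduction

Potential games [2] model many distributed decision problems, and gradient methods are a common way to seek their Nash equilibria (NE). When transmissions are expensive, it is natural to take several gradient steps between two of them. Varma, Veetaseveera, Postoyan and Morărescu [1] proposed such a scheme, the DAGD, in which the active player takes $M$ steps and then communicates. They study its convergence in ordinal potential games without giving a rate, and they observe in simulations that a larger $M$ pays off when the network is slow. This leaves open which rate can be guaranteed and how much can be gained by tuning $M$.

In [3], mirror descent is shown to reach an $\epsilon$-NE of a finite weighted potential game in $O(\epsilon^{-2})$ iterations, with a step size and a constant that depend on the weights. The DAGD, in contrast, does not use the weights. Upper bounds for local steps are given in [4], [5] under strong monotonicity or related conditions. On the negative side, Powell [6] showed that exact cyclic minimization over three variables can cycle, and [7] gives lower bounds for cyclic coordinate descent on quadratics. Exponential and doubly exponential lower bounds in potential games are known for fictitious play and follow-the-regularized-leader [8], [9], which accumulate past payoffs. To our knowledge, no tight dependence on $M$, and no tight rate that is uniform in the weights, was known for gradient play in potential games.

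In this context, we give matching upper and lower bounds for the round-robin DAGD with step size $1/L$, for smooth costs that are convex in the player's own action. In weighted potential games with $N\ge4$ and unrestricted weights, the worst-case total number of gradient steps has order $\epsilon^{-2^{N-1}}$ as long as $M\le1/(32\epsilon)$. It falls to the square root of this value at $M=\lceil1/\epsilon\rceil$, and then grows like $M^{2^{N-3}}$. The lower bounds hold with a strongly convex potential, so they also limit any rate that could be added to the convergence and stability theorems of [1]. For exact potential games with $N\ge3$, the worst-case number of communications grows linearly in $M$, which is a quantitative counterpart of Powell's example.

Our main example is a chain of players, each rotating much faster than the previous one. Frequency multiplication along a chain goes back to Nesterov's Chebyshev–Rosenbrock function, see [10], and is used against Optimistic Hedge in [11]. Our upper bound uses potentials attached to subsets of players, an idea also found in congestion games [12].

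Section II states the problem, and Section III proves the bounds. Section IV derives the worst-case running time and the best choice of $M$.

**Notations.** We use $|\cdot|$ for the Euclidean norm and $\mathbf P_S$ for the projection on a compact convex set $S$. We identify $\mathbb R^2$ with $\mathbb C$, whose imaginary unit is $\mathrm i$. We write $a\lesssim b$ if $a\le Cb$ for some $C$ depending only on $N$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## II. Problem statement

### A. Game model

We consider $N\ge3$ players. Player $i$ chooses $x_i\in\mathcal X_i$ and has a cost $J_i$ defined on $\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N$. We write $x_{-i}$ for the actions of the other players.

*Assumption 1:* Each $\mathcal X_i$ is a non-empty compact convex subset of a Euclidean space, with diameter at most $D$. Each $J_i$ is twice continuously differentiable and convex in $x_i$, and
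$$|\nabla_iJ_i(x)-\nabla_iJ_i(y)|\le L\sum_{j}|x_j-y_j|\qquad\text{for all }x,y\in\mathcal X.$$
□

*Assumption 2:* The game is a weighted potential game, i.e., there are weights $w_i>0$ and a function $\phi$ such that
$$w_i\big(J_i(x)-J_i(y_i,x_{-i})\big)=\phi(x)-\phi(y_i,x_{-i})$$
for all $i$, $x\in\mathcal X$ and $y_i\in\mathcal X_i$. □

The game is an *exact* potential game if all the weights can be taken equal. Weighted potential games are ordinal potential games, so our lower bounds apply to the setting of [1].

*Definition 1 ($\epsilon$-NE):* The *gap* of player $i$ is $r_i(x):=J_i(x)-\min_{y_i\in\mathcal X_i}J_i(y_i,x_{-i})$. A profile $x$ is an $\epsilon$-NE if $r_i(x)\le\epsilon LD^2$ for all $i$. □

We use the gaps because $\phi(x)-\min\phi$ depends on the scaling of $\phi$ and says little about players with small weights.

### B. The DAGD and its worst case

At update $k\ge0$, the active player is $i=1+(k\bmod N)$. It sets $u_0=x_i(k)$, computes
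$$u_{m+1}=\mathbf P_{\mathcal X_i}\Big(u_m-\tfrac1L\nabla_iJ_i(u_m,x_{-i}(k))\Big),\qquad m=0,\dots,M-1,$$
and communicates $x_i(k+1)=u_M$. The other actions are unchanged. This is the DAGD with the schedule and the common $M$ used in the simulations of [1].

Let $k^*$ be the first $k$ such that $x(k)$ is an $\epsilon$-NE. Reaching $x(k^*)$ takes $k^*$ communications and $Mk^*$ gradient steps. We denote by $K_N(M,\epsilon)$ the supremum of $k^*$ over all initial profiles and all $N$-player games satisfying Assumptions 1–2. We denote by $K_N^{\rm ex}(M,\epsilon)$ the same supremum over exact potential games. Dividing actions by $D$ and costs by $LD^2$ shows that these quantities do not depend on $L$ and $D$. Throughout,
$$q:=\max\{2,\,2^{N-3}\}.$$

## III. Main results

### A. Upper bounds

In this subsection we take $L=D=1$ and renumber the players so that $w_1\ge\dots\ge w_N$. The updates then follow some fixed cyclic order. We first record consequences of the standard analysis of projected gradient descent, see [13].

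*Lemma 1:* Consider one update. Let $g$ be the decrease in the cost of the active player, $s$ the distance between its old and new actions, and $\bar r$ its gap after the update. Then $g\ge0$, its gap before the update is $g+\bar r$, and
$$s\le\sqrt{2Mg},\qquad \bar r\le\frac1{2M},\qquad \bar r\le\sqrt{2g/M}.$$
□

*Proof:* Let $f:=J_i(\cdot,x_{-i})$. Smoothness, convexity and the optimality condition of the projection give, for all $y\in\mathcal X_i$,
$$f(u_{m+1})-f(y)\le\langle\nabla f(u_m),u_{m+1}-y\rangle+\tfrac12|u_{m+1}-u_m|^2\le\tfrac12\big(|u_m-y|^2-|u_{m+1}-y|^2\big).\tag{1}$$
Taking $y=u_m$ shows that $f(u_m)$ is non-increasing and that $g\ge\frac12\sum_m|u_{m+1}-u_m|^2$. The bound on $s$ follows by the Cauchy–Schwarz inequality.

Now let $y$ minimize $f$, so that the left side of (1) is at least $\bar r$. Summing over $m$ gives $M\bar r\le1/2$. As $D=1$, the right side of (1) is also at most $|u_{m+1}-u_m|$, whence $g\ge M\bar r^2/2$. ■

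The potential alone gives little control over the light players. We therefore introduce the partial potentials
$$\Psi_j(x):=\phi(x)-\min_{y_j,\dots,y_N}\phi(x_1,\dots,x_{j-1},y_j,\dots,y_N)\ge0 .$$

*Lemma 2:* Let $x$ and $x'$ differ only in the action of player $l$, and let $s:=|x_l-x_l'|$. Then:

1) $|r_i(x)-r_i(x')|\le\min\{1,w_l/w_i\}\,s$ for $i\ne l$;
2) $|\Psi_j(x)-\Psi_j(x')|\le Nw_js$ for $j>l$;
3) $\Psi_j(x)\le\sum_{i\ge j}w_i\,(r_i(x)+i-j)$ for all $j$. □

*Proof:* For $i\ne l$ and $y_i\in\mathcal X_i$, consider
$$\Delta:=\big[\phi(x)-\phi(y_i,x_{-i})\big]-\big[\phi(x')-\phi(y_i,x'_{-i})\big].$$
Each bracket is $w_i$ times an integral of $\nabla_iJ_i$ along $[y_i,x_i]$, so Assumption 1 gives $|\Delta|\le w_is|x_i-y_i|$. The roles of $i$ and $l$ in $\Delta$ are symmetric. Hence
$$|\Delta|\le\min\{w_i,w_l\}\,s.\tag{2}$$
Maximizing the brackets over $y_i$ proves 1).

Next, $\phi(x)-\phi(x_1,\dots,x_{j-1},y_j,\dots,y_N)$ is the sum of the unilateral differences obtained by replacing $x_i$ with $y_i$ for $i=j,\dots,N$ in turn. Applying (2) to each term and maximizing over $y$ proves 2). By 1), the term of player $i$ is at most $w_i(r_i(x)+i-j)$, which proves 3). ■

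We discard fewer than $N$ initial updates and split the rest into rounds $t=1,2,\dots$ of $N$ updates, each *ending with the update of the lightest player $N$*. Let $\xi_t$ be the profile at the end of round $t$. Let $g_{i,t}$, $s_{i,t}$ and $\bar r_{i,t}$ be the quantities of Lemma 1 for player $i$ in round $t$.

Fix an integer $R\ge4$, and let $\mathrm{av}(\cdot)$ denote the average over $t=R+1,\dots,2R$. Define
$$\delta:=\frac1{MR},\qquad A_j:=\frac1M\sum_{i\ge j}\frac{w_i}{w_j}\,\mathrm{av}(g_i),\qquad a_1:=\delta^{1/2},\qquad a_j:=\delta^{2^{1-j}}\ \ (j\ge2).$$
The sequence $a_j$ is non-decreasing, and $a_j^2=a_{j-1}$ for $j\ge3$. Lemma 1 and Jensen's inequality give
$$\min\{1,w_l/w_j\}\,\mathrm{av}(s_l)\le M\sqrt{2A_{\min\{j,l\}}},\qquad \mathrm{av}(\bar r_j)\le\sqrt{2A_j}.\tag{3}$$
For $l>j$, we used here that $w_l/w_j\le\sqrt{w_l/w_j}$.

*Lemma 3:* $A_j\lesssim a_j^2$ for all $j$. □

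*Proof:* From the end of round 1 onwards, at most $N-1$ updates have occurred since the last update of any given player. By Lemmas 1 and 2, all gaps are then at most $N$. With $\rho:=w_2/w_1$, item 3) of Lemma 2 yields
$$\Psi_j\le2N^2w_j,\qquad \Psi_1/w_1\le r_1+2N^2\rho.\tag{4}$$

An update of a player $i\ge j$ decreases $\Psi_j$ by exactly $w_ig_{i,t}$. An update of a player $l<j$ increases it by at most $Nw_js_{l,t}$. Summing over the rounds $R+1,\dots,2R$, dividing by $w_jMR$ and using (3), we obtain
$$A_j\le\delta\,\frac{\Psi_j(\xi_R)}{w_j}+N\sum_{l<j}\sqrt{2A_l}.\tag{5}$$

We need a finer estimate for $j=1$. For $t\ge2$, let $p_t$ be the positive part of $\Psi_1/w_1-2N^2\rho$ just after the update of player 1 in round $t$. The sequence $p_t$ is non-increasing, and (4) gives $p_t\le\bar r_{1,t}\le1/(2M)$. If $t\ge3$ and $p_t>0$, then $p_{t-1}\ge p_t+g_{1,t}\ge p_t+Mp_t^2/2$, so
$$\frac1{p_t}-\frac1{p_{t-1}}\ge\frac{M/2}{1+Mp_t/2}\ge\frac{2M}5.$$
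Thus $p_R\le5\delta$, and (5) gives $A_1\lesssim\delta(\rho+\delta)\lesssim\delta$.

If $\rho\ge\delta$, then $A_2\le A_1/\rho\lesssim\delta$. If $\rho<\delta$, then $A_1\lesssim\delta^2$, and (4)–(5) again give $A_2\lesssim\delta$. For $j\ge3$, induction and (4)–(5) give $A_j\lesssim\delta+a_{j-1}\lesssim a_j^2$. ■

*Theorem 1:* Under Assumptions 1–2, let $N\ge3$ and $0<\epsilon\le1$. For any initial profile:

1) if $M\le1/\epsilon$, then $k^*\lesssim M^{-1}\epsilon^{-2^{N-1}}$;
2) if $M\ge1/\epsilon$, then $k^*\lesssim M^{-1}(M/\epsilon)^q$;
3) for any $M$, $k^*\lesssim WM/\epsilon^2$, where $W:=\max_iw_i/\min_iw_i$. □

*Proof:* Suppose that none of $\xi_R,\dots,\xi_{2R}$ is an $\epsilon$-NE. The three claimed bounds are at least 1, so it suffices to prove them for $R$.

We have $r_N(\xi_{t-1})=\bar r_{N,t-1}$. For $j<N$, only players outside $\{j,N\}$ move between $\xi_{t-1}$ and the update of $j$ in round $t$, each at most once. Lemmas 1 and 2 therefore give, for $t=R+2,\dots,2R$,
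$$\epsilon<\max_jr_j(\xi_{t-1})\le E_t+B_t,\tag{6}$$
where $E_t:=\max\{\bar r_{1,t},\dots,\bar r_{N-1,t},\bar r_{N,t-1}\}$ and
$$B_t:=\sum_{j<N}\Big(g_{j,t}+\sum_{l<N,\ l\ne j}\min\{1,w_l/w_j\}\,s_{l,t}\Big).$$
In the double sum, $\min\{j,l\}\le N-2$. Moreover, $\mathrm{av}(g_j)\le MA_j\lesssim Ma_{N-1}^2\le Ma_{N-2}$ for $j<N$. By (3) and Lemma 3, the averages of $B_t$ and $E_t$ over $t=R+2,\dots,2R$ are thus $\lesssim Ma_{N-2}$ and $\lesssim a_N$, respectively.

If $M\le1/\epsilon$, we use $a_{N-2}\le a_N^2$ to get $\epsilon\lesssim a_N+a_N^2/\epsilon$. Hence $\epsilon\lesssim a_N$, which means that $MR\lesssim\epsilon^{-2^{N-1}}$.

If $M\ge1/\epsilon$, Lemma 1 gives $E_t\le\epsilon/2$. Then (6) yields $\epsilon\lesssim Ma_{N-2}=M\delta^{1/q}$, which means that $MR\lesssim(M/\epsilon)^q$.

Finally, $A_1\lesssim\delta$ implies $\mathrm{av}(g_i)\lesssim W/R$ for all $i$. Lemma 1 and (6) give $\epsilon\lesssim W/R+\sqrt{MW/R}$, which proves 3). ■

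### B. Lower bounds with a strongly convex potential

In this subsection we take $L=1$ and $D=2$, so an $\epsilon$-NE is a profile with all gaps at most $4\epsilon$.

We call a game with smooth costs $U_j$ a *chain* if its players can be listed so that each $U_j$ has two properties. It is affine in $x_j$ and depends otherwise only on the action of the previous player in the list, if there is one. Moreover, $\nabla_jU_j$ is $\frac12$-Lipschitz in that action. The list may differ from the update order. A chain need not be a potential game, but the next lemma turns it into one.

*Lemma 4:* Consider a chain whose action sets are as in Assumption 1. Suppose that the DAGD with step size 1 satisfies $\max_ir_i(x(k))>4\epsilon$ for $k=0,\dots,\bar k$. Then the same holds, with the same action sets and initial profile, in a game that satisfies Assumptions 1–2 and has a strongly convex potential. □

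*Proof:* Index the players by their position in the list. For $\eta>0$, set $\lambda:=\eta^3$, $V_j:=U_j+\frac\eta2|x_j|^2$ and $V_{N+1}:=0$. Define
$$J_j:=V_j+\lambda V_{j+1},\qquad\phi:=\sum_j\lambda^jV_j.$$
The terms of $\phi$ that involve $x_j$ add up to $\lambda^jJ_j$, so Assumption 2 holds with $w_j=\lambda^j$.

Multiply $\nabla^2\phi$ on both sides by the block-diagonal matrix with blocks $\lambda^{-j/2}I$. The result is block tridiagonal, with diagonal blocks $\eta I+O(\lambda)$ and off-diagonal blocks $O(\lambda^{1/2})$, uniformly on $\mathcal X$ as $\eta\to0$. It is therefore uniformly positive definite for small $\eta$. Hence $\phi$ is strongly convex and $J_j$ is convex in $x_j$.

The derivatives of $\nabla_jJ_j$ with respect to $x_{j-1}$, $x_j$ and $x_{j+1}$ have norms at most $\frac12$, $O(\eta)$ and $O(\lambda)$, respectively. So Assumption 1 holds for small $\eta$.

As $\eta\to0$, $J_j$ and $\nabla_jJ_j$ converge uniformly to $U_j$ and $\nabla_jU_j$. The profiles $x(0),\dots,x(\bar k)$ and their gaps thus converge to those of the chain, and the finitely many strict inequalities persist. ■

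Our building block is a player who follows a target on the unit circle. If the target is $u$, with $|u|=1$, and the action is $z=ue^{-\mathrm i\psi}$, we call $\psi$ the *lag*.

*Lemma 5:* Let $0<v\le\min\{\pi/4,M/6\}$. There is $\alpha\in[v/M,3v/M]$ with the following property. For any $|u|=1$, $M$ projected gradient steps of size 1 on the unit disc, for the cost $-\alpha\,\mathrm{Re}(\bar zu)$, take the point of lag $\pi/2$ to the point of lag $\pi/2-v$. □

*Proof:* Let $0<\alpha\le1/2$ and $\psi\in[0,\pi/2]$. The point $z+\alpha u=u(e^{-\mathrm i\psi}+\alpha)$ has modulus at least 1, so the projection normalizes it. The new lag lies in $[0,\psi]$ and equals $\psi-\beta$, where $\beta:=\arg(1+\alpha e^{\mathrm i\psi})$. We have $\beta\le\tan\beta\le\alpha$. If $\psi\ge\pi/4$, we also have
$$\beta\ge\sin\beta\ge\frac{\alpha\sin\psi}{1+\alpha}\ge\frac\alpha3 .$$
Starting from $\pi/2$, the total decrease of the lag in $M$ steps is therefore at most $v$ for $\alpha=v/M$. For $\alpha=3v/M$, it is at least $\min\{v,\pi/4\}=v$. We conclude by continuity in $\alpha$. ■

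We now couple $m\ge2$ players like gears. Given $0<v_m\le\min\{\pi/4,M/6\}$, define for $j=m,\dots,2$
$$n_j:=\Big\lfloor\frac M{6v_j}\Big\rfloor\ge1,\qquad v_{j-1}:=\frac{v_j}{n_j},$$
and let $\alpha_j$ be given by Lemma 5 for $v=v_j$. Player 1 chooses $x_1\in[0,2]$, and we set $z_1:=e^{\mathrm ix_1}$. Each player $j=2,\dots,m$ chooses $z_j$ in the unit disc. The costs are
$$U_1:=-\frac{v_1}Mx_1,\qquad U_j:=-\alpha_j\,\mathrm{Re}\big(\bar z_j\,z_{j-1}^{\,n_j}\big).\tag{7}$$
This is a chain, because $\alpha_jn_j\le1/2$. We start from $x_1=0$ and give each player $j\ge2$ the lag $\pi/2-v_j$ behind its target $z_{j-1}^{\,n_j}$. A round now consists of the updates of players $1,\dots,N$, in this order.

*Lemma 6:* In each of the first $R_0:=\lfloor2/v_1\rfloor$ rounds, the update of each player $j\le m$ multiplies $z_j$ by $e^{\mathrm iv_j}$, and all lags stay in $[\pi/4,\pi/2]$. Moreover,
$$R_0\ge\frac{12}M\Big(\frac M{12v_m}\Big)^{2^{m-1}}.\tag{8}$$
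□

*Proof:* In these rounds, $x_1$ increases by $v_1$ per update. When $z_{j-1}$ turns by $v_{j-1}$, the target of player $j$ turns by $n_jv_{j-1}=v_j$, and its lag becomes $\pi/2$. By Lemma 5, player $j$ then turns by $v_j$ and restores the lag $\pi/2-v_j$. The first claim follows by induction.

Since $n_j\ge M/(12v_j)$, we have $12v_{j-1}/M\le(12v_j/M)^2$. Iterating this inequality and using $R_0\ge1/v_1$ gives (8). ■

*Theorem 2:* Let $0<\epsilon\le1/512$. In each case below, there are an initial profile and a game satisfying Assumptions 1–2, with actions of dimension at most 2 and a strongly convex potential, for which the stated bound holds.

1) If $N\ge3$ and $M\le1/(32\epsilon)$, then $k^*\ge\frac{12}M(192\epsilon)^{-2^{N-1}}$.
2) If $N\ge4$ and $M\ge1/(32\epsilon)$, then $k^*\ge\frac{12}M\big(\frac M{6100\,\epsilon}\big)^{2^{N-3}}$. □

*Proof:* By Lemma 4, it suffices to construct chains.

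For 1), take (7) with $m=N$ and $v_N=16M\epsilon$. This value is at most $\min\{1/2,M/6\}$. Throughout the first $R_0$ rounds, the lag $\psi$ of player $N$ is at least $\pi/4$. Its gap is therefore
$$\alpha_N(1-\cos\psi)\ge16\epsilon\,(1-1/\sqrt2)>4\epsilon,$$
and (8) gives the claim.

For 2), let $n:=\lfloor1/(128\epsilon)\rfloor$. Then $n\ge4$, $n\ge1/(160\epsilon)$ and $M\ge4n$. Take (7) with $m=N-2$ and $v_m=\pi/n$. Define $\sigma:=\mathrm{Re}(\omega z_m^n)$, where $\omega$ is the unit complex number for which $\omega z_m^n=1$ initially. In the first $R_0$ rounds, $\sigma=\pm1$, and it changes sign at each update of player $m$.

The last two players have actions in $[-1,1]$ and costs
$$U_N:=-\frac{\sigma x_N}{2n},\qquad U_{N-1}:=-\frac{x_Nx_{N-1}}2 .$$
This is a chain for the list $1,\dots,m,N,N-1$. Since $M\ge4n$, each of these two players can cross its whole interval in one update. We start from $x_N=1$ and $x_{N-1}=-1$.

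Suppose that a round begins with $x_N=\sigma=\sigma_0$ and $x_{N-1}=-\sigma_0$, as the first one does. Player $N-1$ has gap 1 until its update, which sets $x_{N-1}=\sigma_0$. By then $\sigma=-\sigma_0$, so player $N$ has gap $1/n\ge128\epsilon$. Its update sets $x_N=-\sigma_0$, and the round ends in the same configuration with $\sigma_0$ replaced by $-\sigma_0$.

Thus every profile in the first $R_0$ rounds has a gap larger than $4\epsilon$. As $12v_m\le6100\,\epsilon$, (8) gives the claim. ■

*Remark 1:* The two examples explain the drop near $M=1/\epsilon$. In the first one, the last gear remains dissatisfied even just after its own update. Lemma 1 rules this out when $M\ge1/\epsilon$, and two players must then take turns at being dissatisfied. □

*Remark 2:* The games of Theorem 2 depend on $M$ and $\epsilon$, and their weights are widely spread. Item 3) of Theorem 1 shows that a large weight ratio is necessary to exceed the order $M/\epsilon^2$. No uniform modulus of strong convexity is claimed. □

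### C. Lower bound for exact potential games

We next show that the growth in $M$ also occurs with equal weights. Here the dimension grows with $M/\epsilon^2$, and the potential is not convex.

*Theorem 3:* Let $N\ge3$, $M\ge1$ and $0<\epsilon\le1/512$. There are an initial profile and a game satisfying Assumption 1, in which all players have the same quadratic cost, such that $k^*\ge\lfloor M/(100\epsilon^2)\rfloor-1$. □

*Proof:* Players with a single action can be added freely, so we take $N=3$. Let $n:=\lfloor M/(100\epsilon^2)\rfloor\ge M$. For $t=0,\dots,n$, let $d_t\in\mathbb R^{n+1}$ have entry 2 in positions $0,\dots,t-1$, entry 1 in position $t$, and zeros afterwards. Define
$$y_t:=\big(d_t,\ (-1)^t\sqrt M/2\big),\qquad Y_i:=\mathrm{conv}\{y_t:\ t\equiv i-1\ (\mathrm{mod}\ 3)\}.$$
Player $i$ chooses $x_i=(p_i,b_i,o_i)$ with $(p_i,b_i)\in Y_i$ and $|o_i|\le\sqrt n$. Let $\zeta:=11-10/M\in[1,11)$, and let $\mathbf 1$ be the all-ones vector. The common cost is
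$$\phi:=\frac\zeta6\sum_i\langle\mathbf 1,p_i\rangle-\sum_{i<j}\langle p_i,p_j\rangle+\sum_{i\ne j}o_ib_j .$$
It is affine in each $x_i$. The squared diameters are at most $4n+M+4n\le9n$, so Assumption 1 holds with $L=1$ and $D=3\sqrt n$.

Let $S_t$ be the profile in which the three players are at $y_t$, $y_{t+1}$ and $y_{t+2}$, with all $o_i=0$. We start from $S_0$ and claim that $x(t)=S_t$ for $t\le n-2$.

Suppose that $x(t)=S_t$ with $t\le n-3$. The active player is the one at $y_t$. The $b$-coordinates of the other two cancel, so its partial gradient is the constant vector $(c,0,0)$, where $c:=\frac\zeta6\mathbf 1-d_{t+1}-d_{t+2}$. The nonzero entries of $d_{s+3}-d_s$ are $1,2,2,1$, in positions $s,\dots,s+3$. Hence
$$\langle c,d_{s+3}-d_s\rangle=\begin{cases}\zeta-24,&s\le t-3,\\ \zeta-12,&s=t,\\ \zeta,&s\ge t+3.\end{cases}$$
Let $h:=y_{t+3}-y_t$, so that $|h|^2=10+M$. We evaluate
$$\ell(y):=\big\langle(c,0)+h/M,\ y-y_t\big\rangle$$
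at the points $y_s$ with $s\equiv t\pmod 3$. The $b$-coordinate always contributes a non-negative amount to $\langle h,y_s-y_t\rangle$. This gives:

- $\ell(y_t)=0$ and $\ell(y_{t+3})=\zeta-12+(10+M)/M=0$;
- $\ell(y_s)\ge2\zeta-12+10/M=10-10/M\ge0$ for $s\ge t+6$;
- $\ell(y_s)\ge24-\zeta-1/M>0$ for $s\le t-3$.

Thus every point of the segment $[y_t,y_{t+3}]$ minimizes $\ell$ over the polytope of the active player. This is the optimality condition for the projection of $u-(c,0)$ to be $u+h/M$, whenever $u$ and $u+h/M$ lie on the segment. The $M$ steps therefore lead from $y_t$ to $y_{t+3}$ and leave $o_i$ at 0, which proves the claim.

In $S_t$, the two opponents of the player at $y_{t+1}$ have $b$-coordinates that add up to $\pm\sqrt M$. That player can gain $\sqrt{nM}$ by changing its $o$-coordinate. Since $n<M/(81\epsilon^2)$, this gain exceeds $9n\epsilon=\epsilon LD^2$. Hence $k^*\ge n-1$. ■

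*Remark 3:* In [1], player $i$ may use any step size up to $1/L_i$, where $L_i:=\sup_x\|\nabla_i^2J_i(x)\|$. The slow convergence above is not caused by a conservative step size. In either construction, give each player an extra coordinate $\chi_i\in[0,1]$, initially 0, and add $\chi_i^2/2$ to its cost. Then $L_i=L=1$, the trajectory is unchanged, and $D^2$ grows by a factor of at most $5/4$. The bounds of Theorems 2–3 thus hold with the largest step sizes allowed in [1], at accuracy $4\epsilon/5$. □

## IV. Performance evaluation

### A. Communication and computation loads

*Corollary 1:* For $N\ge3$ and $0<\epsilon\le1/512$, the entries of Table I are the worst-case orders, up to factors depending only on $N$. □

| Potential | Local steps | Communications | Gradient steps |
|---|---|---|---|
| Weighted | $M\le1/(32\epsilon)$ | $\epsilon^{-2^{N-1}}/M$ | $\epsilon^{-2^{N-1}}$ |
| Weighted | $M=\lceil1/\epsilon\rceil$ | $\epsilon^{1-2q}$ | $\epsilon^{-2q}$ |
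| Weighted | $M\ge1/\epsilon$ | $(M/\epsilon)^q/M$ | $(M/\epsilon)^q$ |
| Exact | any $M$ | $M/\epsilon^2$ | $M^2/\epsilon^2$ |

TABLE I: Worst case of the DAGD. Here $q=2^{N-3}$ for $N\ge4$, and $q=2$ for $N=3$.

*Proof:* The upper bounds are given by Theorem 1, with $W=1$ in the last row. The lower bounds are given by Theorems 2 and 3. For $N=3$ and $M\ge1/\epsilon$, we use $K_3\ge K_3^{\rm ex}$. ■

The last row also yields a separation on a single game. In the game of Theorem 3, the DAGD with $M$ local steps needs of the order of $M/\epsilon^2$ communications or more. With one local step, it needs $O(\epsilon^{-2})$ on that same game.

### B. Running time and choice of $M$

Following [1], let $\tau_P>0$ be the time taken by a gradient step and $\tau_C>0$ the time taken by a communication. The worst-case running times are
$$T(M):=K_N(M,\epsilon)\,(M\tau_P+\tau_C),\qquad T^{\rm ex}(M):=K_N^{\rm ex}(M,\epsilon)\,(M\tau_P+\tau_C).$$

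*Corollary 2:* For $N\ge3$, $0<\epsilon\le1/512$ and all $\tau_P,\tau_C>0$,
$$\min_MT(M)\asymp T(\lceil1/\epsilon\rceil)\asymp\epsilon^{-2q}(\tau_P+\epsilon\,\tau_C),$$
$$\min_MT^{\rm ex}(M)\asymp T^{\rm ex}(1)\asymp\epsilon^{-2}(\tau_P+\tau_C).$$
□

*Proof:* The values at $M=\lceil1/\epsilon\rceil$ and the exact case follow from Table I. It remains to show that $MK_N\gtrsim\epsilon^{-2q}$ and $K_N\gtrsim\epsilon^{1-2q}$ for every $M$.

For $M\le1/(32\epsilon)$, both inequalities follow from item 1) of Theorem 2, since $2q\le2^{N-1}$. For $M\ge1/(32\epsilon)$, item 2) of Theorem 2, or Theorem 3 when $N=3$, gives $K_N\gtrsim M^{q-1}\epsilon^{-q}$, which implies both. ■

One might expect the best $M$ to balance $\tau_P$ against $\tau_C$. In the worst case over either class, a single choice is order-optimal whatever the speed of the network.

## V. Conclusion

We have determined the worst-case complexity of the round-robin DAGD with step size $1/L$, for $N\ge3$ players with smooth costs that are convex in their own actions. In weighted potential games, the exponent of $1/\epsilon$ grows exponentially with $N$, even when the potential is strongly convex. For $N\ge4$, taking about $1/\epsilon$ local steps halves this exponent in the total number of gradient steps, and no other choice of $M$ does better. In exact potential games, the worst-case number of communications is proportional to $M$.

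Our upper and lower bounds for weighted games do not match in the window $1/(32\epsilon)<M<1/\epsilon$, where the drop takes place for $N\ge4$. Locating it exactly remains open, as does the case where the number of local steps varies with the player or with time.
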